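# A Short Analysis of Policy Optimization for Stochastic Shortest Path

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Luo and Rosenberg (2022) proved that policy optimization has regret $\tilde O(B_\star S\sqrt{AK})$, up to lower-order terms, in stochastic shortest path problems with stochastic costs. We give a short, self-contained proof of this theorem for the same algorithm with the same parameters, and we obtain a smaller additive term. The argument also yields their two theorems for stochastic adversaries.

The main observation is that the algorithm's corrected Bellman equation can be read multiplicatively. A single supermartingale then bounds the learner's cost, and no variance or occupancy-measure analysis is needed.

## 1 Introduction

In the stochastic shortest path (SSP) problem, a learner repeatedly travels to a goal through an unknown environment and pays for every step. Episodes can be far longer than they are expensive. The leading term of a good regret bound should therefore scale with the optimal cost $B_\star$ and not with the optimal travel time $T$.

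Policy optimization (PO) makes this hard, because it changes the policy only gradually and may keep playing expensive policies for a while. Chen, Luo and Rosenberg (2022), henceforth CLR, overcame the difficulty by adding a correction to the costs. For stochastic costs, with $S$ states, $A$ actions and $K$ episodes, they proved the regret bound

$$\tilde O\big(B_\star S\sqrt{AK}+T^3(S^2AK)^{1/4}+S^4A^{2.5}T^4\big).$$

We analyze their algorithm afresh and obtain the following.

- Theorem 2 proves this bound with $S^2AT^3$ in place of $S^4A^{2.5}T^4$. The only tail bounds used are Bernstein's inequality for i.i.d. samples and Markov's inequality.
- Theorem 3 derives both of their bounds for stochastic adversaries from the same lemmas, again with smaller lower-order terms.

CLR also treat adversarial costs, using different estimators and bonuses. We do not address those results.

**Techniques.** The original proof controls transition errors through occupancy measures. It uses a law of total variance, a second-order expansion of the value difference, a separate comparison of true and optimistic action values, and several conversions between expected and realized visit counts. Lemma 5 replaces all of these with a one-step inequality. We also replace the estimates for projecting one confidence set onto the next with an explicit convex combination.

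**Related Work.** The minimax rate $\tilde O(B_\star\sqrt{SAK})$ is attained by value-based methods (Cohen et al., 2021; Tarbouriech et al., 2021), whose analyses do not cover PO. For finite-horizon PO, see Shani et al. (2020) and, more recently, Li et al. (2026), who also handle transition errors through sums of variances. We know of no proof of the theorems considered here other than that of CLR.

We take from CLR the algorithm, the estimates in Lemma 1, and two ideas. One is to use a regret bound from every starting pair. The other is to charge the policy updates to the drift of the value estimates, which they adapt from Agarwal et al. (2021).

Multiplicative Bellman equations come from risk-sensitive control (Howard and Matheson, 1972; Fei et al., 2021). Our square root is borrowed from the Hellinger analysis of likelihood ratios (e.g., Zhang, 2006). Foster and Krishnamurthy (2021) and Wang et al. (2024) use related divergences to prove first- and second-order regret bounds.

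## 2 Preliminaries

An SSP instance has $S$ states, $A$ actions, an additional goal state $g$, and an unknown transition function $P$. Each of $K$ episodes runs from a fixed state $s_{\rm init}$ until $g$ is reached. Costs lie in $[0,1]$ and have unknown means $c(s,a)$, which may be zero.

A stationary policy is *proper* if it reaches $g$ almost surely from every state. We assume that one exists. Let $\pi^\star$ minimize the expected total cost $V^\pi(s)$ over proper policies, simultaneously for all $s$. The regret $R_K$ is the learner's total cost minus $KV^{\pi^\star}(s_{\rm init})$.

**Stochastic Environments.** With *stochastic costs*, every visit to a state-action pair produces a fresh i.i.d. cost, which the learner sees. With a *stochastic adversary*, episode $k$ uses a single cost function $c_k$, and these functions are i.i.d. with mean $c$. After the episode, the learner sees all of $c_k$ (*full information*) or its values at the visited pairs (*bandit feedback*).

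**Key Parameters and Notations.** Let $T^\pi(s)-1$ be the expected number of steps $\pi$ takes from $s$ to $g$. Put

$$B_\star=\max_sV^{\pi^\star}(s),\quad T_\star=T^{\pi^\star}(s_{\rm init}),\quad T=\max_sT^{\pi^\star}(s),\quad D=\max_s\min_\pi T^\pi(s).$$

Our $T$ is the $T_{\max}$ of CLR. The *fast policy* minimizes $T^\pi(s)$ at every $s$. As in CLR's theorems, these parameters and the fast policy are known, and $B_\star\ge1$. Thus $1\le B_\star\le D\le T$.

We write $n^+=\max\{1,n\}$, $(y)_+=\max\{0,y\}$, $pV=\sum_xp(x)V(x)$, and $(\pi F)(x)=\sum_a\pi(a|x)F(x,a)$ with $(\pi F)(g)=0$. Products of cost and value functions are pointwise. The symbol $\tilde O$ denotes an upper bound up to factors polylogarithmic in $S,A,T,K,1/\delta$, where $\delta\in(0,1)$.

## 3 The Stacked Model and the Algorithm

The constructions in this section are those of CLR. Set

$$\gamma=1-\tfrac1{2T},\qquad c_f=\lceil4D\ln\tfrac{2K}\delta\rceil,\qquad H=\lceil\log_2(c_fK)\rceil,$$

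$$\chi=2HT+c_f,\qquad L=\lceil16HT\ln\tfrac{2TK}\delta\rceil,\qquad \iota=\ln\tfrac{2SALK}\delta.$$

Both $\chi$ and $L$ are $\tilde O(T)$.

**Stacked Discounted Approximation.** The stacked model has states $x=(s,h)$ in layers $h=1,\dots,H+1$ and starts at $x_1=(s_{\rm init},1)$. We write $z=(x,a)$ for its state-action pairs, and read functions of $(s,a)$ as functions of $z$.

A pair in layer $h\le H$ has $2S+1$ possible successors $x'$. They have the form $(s',h)$, $(s',h+1)$ or $g$, and carry weights $\omega(x')=\gamma$, $1-\gamma$ or $1$, respectively. The *stacked version* of a next-state distribution $r$ gives $x'$ the mass $\omega(x')r(s')$, where $s'=g$ when $x'=g$. The true transition $P_z$ is the stacked version of $P_{s,a}$.

In layer $H+1$, every action costs $c(z)=c_f$ and leads to $g$. The learner simulates the layers with her own coin flips, and runs the fast policy if she reaches layer $H+1$.

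Let $\Lambda$ be the convex set of transition functions with the following properties. From layer $h\le H$, they put mass at most $\gamma$ on layer $h$, at most $1-\gamma$ on layer $h+1$, and the rest on $g$. From layer $H+1$, they lead to $g$.

Let $Q^{\pi,p,f}(z)$ be the expected total cost from $z$ under policy $\pi$, transition function $p\in\Lambda$ and cost function $f$. The expected time in each of the first $H$ layers is at most $2T$, so the expected episode length is at most $\chi$. Unrolling the recursion therefore gives, for any constant $\rho\ge0$,

$$F(z)\le f(z)+\rho+p_z(\pi F)\ \text{ for all }z\quad\Longrightarrow\quad F\le Q^{\pi,p,f}+\chi\rho.\tag{1}$$

Let $\pi^\star$ act identically in all layers. Define the monotone linear maps $Q_\star[f]=Q^{\pi^\star,P,f}$ and $V_\star[f]=(\pi^\star Q_\star[f])(x_1)$, and abbreviate $Q_\star=Q_\star[c]$.

**Lemma 1.** *We have*

$$Q_\star\le2B_\star+c_f,\qquad V_\star[c]\le V^{\pi^\star}(s_{\rm init})+1/K,\qquad V_\star[cQ_\star]\le4B_\star^2+\chi/K.$$

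*Proof.* From any pair, $\pi^\star$ takes at most $T$ steps in expectation in the original model. Each step advances the layer with probability at most $1/(2T)$, so the next layer is reached with probability at most $1/2$.

Hence layer $h$ is reached from $x_1$ with probability at most $2^{1-h}$, and $Q_\star\le2B_\star+2^{h-H-1}c_f$ on layer $h$. The first two claims follow, since $2^{-H}c_f\le1/K$. Once a layer $h\le H$ is entered, the expected cost paid in it is at most $B_\star$. Therefore

$$V_\star[cQ_\star]\le\sum_{h=1}^H2^{1-h}B_\star\big(2B_\star+2^{h-H-1}c_f\big)+2^{-H}c_f^2\le4B_\star^2+\frac{HB_\star+c_f}K.\qquad\blacksquare$$

**Estimators.** Let $N_k(s,a)$ and $N_k(s,a,s')$ count the visits and transitions made from layers $h\le H$ before episode $k$. Put

$$\alpha_k=\frac{\iota}{N_k^+},\qquad\bar P_k(s'|s,a)=\frac{N_k(s,a,s')}{N_k^+(s,a)},\qquad\epsilon_k=4\sqrt{\bar P_k\alpha_k}+28\alpha_k.$$

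Let $\bar P_{k,z}$ be the stacked version of $\bar P_k(\cdot|s,a)$. The confidence set $\mathcal P_k$ consists of all $p\in\Lambda$ that satisfy, in layers $h\le H$,

$$|p_z(x')-\bar P_{k,z}(x')|\le\omega(x')\,\epsilon_k(s,a,s').$$

Let $\bar c_k(s,a)$ be the mean of the $M_k(s,a)$ cost samples available before episode $k$, or zero if there are none. For stochastic costs, $M_k=N_k$. With full information, $M_k=k-1$. With bandit feedback, there is one sample from each earlier episode that visited $(s,a)$ in a layer $h\le H$. Put

$$\alpha_k^c=\iota/M_k^+,\qquad\hat c_k=\big(\bar c_k-2\sqrt{\bar c_k\alpha_k^c}-7\alpha_k^c\big)_+,$$

and let $\hat c_k=c_f$ in layer $H+1$.

**Optimistic Values.** Define $Q^{\pi,\mathcal P_k,f}=\min_{p\in\mathcal P_k}Q^{\pi,p,f}$. The set $\mathcal P_k$ is a product of polytopes $\mathcal P_k(z)$, and episodes terminate under all of its members. By standard dynamic programming (Bertsekas and Tsitsiklis, 1991), one transition function attains the minimum at every $z$, and $Q=Q^{\pi,\mathcal P_k,f}$ satisfies

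$$Q(z)=f(z)+\min_{p\in\mathcal P_k(z)}p(\pi Q).\tag{2}$$

**Algorithm 1 (CLR).** Start from the uniform policy $\pi_1$. In episode $k$, execute $\pi_k$ and compute

$$\hat Q_k=Q^{\pi_k,\mathcal P_k,\hat c_k},\qquad\tilde c_k=(1+\lambda\hat Q_k)\hat c_k+e_k,\qquad\tilde Q_k=Q^{\pi_k,\mathcal P_k,\tilde c_k},$$

$$\pi_{k+1}(a|x)\propto\pi_k(a|x)\exp\big(-\eta\tilde Q_k(x,a)\big).$$

The learning rate is

$$\eta=\min\Big\{\frac1{3T(8\iota+\chi/T)^2},\ \frac1{\sqrt{\lambda T^4K}}\Big\}.$$

## 4 Results for Stochastic Environments

The choices of $\lambda$ and $e_k$ below are again those of CLR. All our bounds share the lower-order term

$$G=T^3(S^2AK)^{1/4}+S^2AT^3.$$

**Theorem 2.** *Under stochastic costs, run Algorithm 1 with $e_k=0$ and $\lambda=\min\{1/T,\sqrt{S^2A/(B_\star^2K)}\}$. With probability at least $1-4\delta$,*

$$R_K=\tilde O\big(B_\star S\sqrt{AK}+G\big).$$

**Theorem 3.** *Under a stochastic adversary, let $m=1$ for full information and $m=SA$ for bandit feedback. Set*

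$$\lambda=\min\Big\{\frac1T,\sqrt{\frac{S^2A}{D^2K}}\Big\},\qquad\beta=\min\Big\{\frac1T,\sqrt{\frac m{DT_\star K}}\Big\}.$$

*In layers $h\le H$, take $e_k=\beta\hat Q_k+8\iota\sqrt{\hat c_k/k}$ for full information and $e_k=\beta\hat Q_k$ for bandit feedback. Take $e_k=0$ in layer $H+1$. With probability at least $1-6\delta$, Algorithm 1 has regret*

$$R_K=\tilde O\big(\sqrt{mDT_\star K}+DS\sqrt{AK}+G\big).$$

These statements imply the three theorems in Section 4 of CLR. The proofs are in Appendix B.

**Analysis highlights.** Let $\tilde V_k=\pi_k\tilde Q_k$ and $W=1+\mu\tilde V_k$, where $\mu$ is smaller than $\lambda$ by a logarithmic factor. For stochastic costs, the correction in $\tilde c_k$ turns (2) into

$$e^{\mu\hat c_k(z)}\,p_zW\le1+\mu\tilde Q_k(z),$$

where $p$ is the optimistic transition function. If $p$ were the truth, multiplying along the trajectory would give a supermartingale and bound the total estimated cost by about $\sum_k\tilde V_k(x_1)$.

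Passing from $p$ to $P$ creates an error of order $\sqrt{S\alpha_k\operatorname{Var}W}$. We therefore work with $\sqrt W$, whose Jensen gap absorbs this error and leaves only $O(S\alpha_k)$ per step. The resulting loss is $\tilde O(S^2A/\lambda)$, apart from a lower-order term.

The policy update then compares $\sum_k\tilde V_k(x_1)$ with the corrected cost of $\pi^\star$, which exceeds its true cost by roughly $\lambda B_\star^2K$. The choice of $\lambda$ balances these two quantities.

## 5 Conclusion

The guarantees of CLR for stochastic environments follow from one supermartingale and a deterministic analysis of the policy update. The factor $\sqrt S$ separating Theorem 2 from the minimax rate enters through the sum over successors in Lemma 5. We leave open whether this algorithm can avoid it.

## A Preliminaries for the Appendix

**Extra Notations.** Let $z_1^k,z_2^k,\dots$ be the pairs visited in the stacked model in episode $k$. The first $J_k$ steps are *ordinary*, meaning that they are taken in layers $h\le H$. At most one terminal step follows.

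The sums $\sum_{\rm all}$ and $\sum_{\rm ord}$ run over all steps $(k,i)$ and over ordinary steps, with the summand evaluated at $z_i^k$. Let $C$ be the total realized cost when each terminal step is charged $c_f$. Put $\bar C=\sum_{\rm all}c$ and $\hat C=\sum_{\rm all}\hat c_k$.

Define

$$\kappa=1+\lambda\chi=\tilde O(1),\qquad U=\chi(\kappa+\chi/T+8\iota)=\tilde O(T),\qquad\mu=\min\{\lambda/\kappa,\,1/U\}.$$

Since $\lambda\le1/T$, we have $1/\mu=\tilde O(1/\lambda)$. Since $\hat Q_k\le\chi$, we have $\hat c_k\le\tilde c_k\le\kappa\hat c_k+e_k$. Taking optimistic values gives

$$\hat Q_k\le\tilde Q_k\le\kappa\hat Q_k+\chi\|e_k\|_\infty\le U.\tag{3}$$

Call an ordinary step *early* if $N_k(z_i^k)<L$, and *late* otherwise. The next lemma collects standard facts.

**Lemma 4.** *The following hold on an event $\mathcal E$ of probability at least $1-3\delta$.*

*(i) Every $J_k$ is at most $L$, and $R_K\le C-KV_\star[c]+1$.*

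*(ii) For all $k$, $P\in\mathcal P_k$. In layers $h\le H$, every $p\in\mathcal P_k$ satisfies*
$$|p_z(x')-P_z(x')|\le8\sqrt{P_z(x')\alpha_k(z)}+64\alpha_k(z).$$

*(iii) For $k\le K+1$, we have $\bar c_k-c\le2\sqrt{c\alpha_k^c}+\alpha_k^c$ and $0\le c-\hat c_k\le4\sqrt{c\alpha_k^c}+18\alpha_k^c$.*

*(iv) There are at most $2SAL$ early steps, and $\sum_{\rm late}\alpha_k\le2SA\iota\ln K$.*

*Proof.* Suppose a Markov chain has expected stopping time at most $\tau$ from every state. By Markov's inequality, it survives each block of $\lfloor2\tau\rfloor$ steps with probability at most $1/2$. So it stops within $4\tau\ln(2K/\delta)$ steps, except with probability $\delta/K$.

Apply this in every episode to the ordinary steps ($\tau=2HT$) and to the fast policy ($\tau=D$). With probability at least $1-2\delta$, they always last at most $L$ and $c_f$ steps, respectively. Lemma 1 now gives (i).

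Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) says that the average $\bar u$ of $n$ i.i.d. variables in $[0,1]$ with mean $u$ satisfies $|\bar u-u|\le\sqrt{2uy/n}+y/(3n)$, except with probability $2e^{-y}$. Each $(s,a)$ has $S+2$ i.i.d. sample sequences: its next-state indicators and its observed costs. This includes bandit feedback, since the trajectory of episode $k$ is independent of $c_k$.

Take $y=2\iota$ and a union bound over these sequences and over $n\le KL$. Except with probability $\delta$,

$$|\bar u-u|\le2\sqrt{u\alpha}+\alpha,\qquad\alpha=\iota/n^+,$$

the case $n=0$ being trivial. Completing squares gives $\sqrt{\bar u}\le\sqrt u+\sqrt\alpha$ and $\sqrt u\le\sqrt{\bar u}+3\sqrt\alpha$. Hence

$$|\bar u-u|\le2\sqrt{\bar u\alpha}+7\alpha\le2\sqrt{u\alpha}+9\alpha.$$

These inequalities give (iii), $P\in\mathcal P_k$, and $\epsilon_k\le4\sqrt{P_{s,a}(s')\alpha_k}+32\alpha_k$. Part (ii) follows from $|p_z-P_z|\le2\omega\epsilon_k$ and $\omega\le1$.

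For (iv), fix $(s,a)$. Its count grows by at most $L$ per episode, so it has at most $2L$ early visits. Once $N_k\ge L$, we have $(N_{k+1}-N_k)/N_k\le2\ln(N_{k+1}/N_k)$, and these terms sum to at most $2\ln K$. ∎

## B Omitted Details for Section 4

The two lemmas below apply to all three types of feedback.

### B.1 The Learner's Cost

**Lemma 5.** *Let $f_k=\tilde c_k/(1+\mu\tilde Q_k)$. On $\mathcal E$, outside an event of probability at most $\delta$,*

$$\sum_{\rm all}f_k\le\sum_k\tilde V_k(x_1)+\tilde O\big(S^2A/\lambda+SAT^2\big).$$

*Proof.* Fix $k$. Let $W=1+\mu\tilde V_k$, so that $1\le W\le2$ and $W(g)=1$. Let $p$ be the optimistic transition function for $\tilde Q_k$. All of these objects are determined before episode $k$. By (2),

$$p_zW=\big(1+\mu\tilde Q_k(z)\big)\big(1-\mu f_k(z)\big)\le\big(1+\mu\tilde Q_k(z)\big)e^{-\mu f_k(z)}.$$

Define $b_k(z)$ by $(P_z\sqrt W)^2=e^{b_k(z)}p_zW$. For one step from $x$, with $a\sim\pi_k(\cdot|x)$, $z=(x,a)$ and $x'\sim P_z$, Jensen's inequality gives

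$$\mathbb E\Big[e^{(\mu f_k(z)-b_k(z))/2}\sqrt{W(x')}\Big]\le\sum_a\pi_k(a|x)\sqrt{1+\mu\tilde Q_k(x,a)}\le\sqrt{W(x)}.$$

Thus the running product of the factors $e^{(\mu f_k(z)-b_k(z))/2}\sqrt{W(x')/W(x)}$, over all steps of all episodes, is a nonnegative supermartingale starting at $1$. The episodes end almost surely, so its final value has mean at most $1$ by Fatou's lemma.

Within episode $k$, the square roots telescope to $W(x_1)^{-1/2}\ge e^{-\mu\tilde V_k(x_1)/2}$. By Markov's inequality, with probability at least $1-\delta$,

$$\sum_{\rm all}f_k\le\sum_k\tilde V_k(x_1)+\frac1\mu\Big(\sum_{\rm all}b_k+2\ln\frac1\delta\Big).\tag{4}$$

It remains to bound $b_k$ on $\mathcal E$. At terminal steps, $b_k=0$. At early steps, we use $b_k\le\ln\max W\le\mu U$.

At a late step, put $w=P_z\sqrt W$. Then $|W-w^2|\le\min\{1,\,3|\sqrt W-w|\}$. By Lemma 4(ii) and AM-GM, summing over the $2S+1$ successors,

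$$\begin{aligned}P_zW-p_zW&=(P_z-p_z)(W-w^2)\\
&\le\sum_{x'}\Big(24\sqrt{P_z(x')\alpha_k}\,\big|\sqrt{W(x')}-w\big|+64\alpha_k\Big)\\
&\le P_z(\sqrt W-w)^2+208(2S+1)\alpha_k.\end{aligned}$$

Since $P_z(\sqrt W-w)^2=P_zW-w^2$, the term $P_zW$ cancels and leaves $w^2\le p_zW+624S\alpha_k$. As $p_zW\ge1$, this gives $b_k\le624S\alpha_k$.

By Lemma 4(iv), $\sum_{\rm all}b_k\le2SAL\mu U+\tilde O(S^2A)$. Substituting into (4) proves the lemma. ∎

### B.2 The Policy Update

For a sequence of functions $F_1,\dots,F_K$, define its upward drift by

$$\Delta(F)=\sum_{k<K}\max_z\big(F_{k+1}(z)-F_k(z)\big)_+.$$

**Lemma 6.** *On $\mathcal E$, there is a nonnegative number $E=\tilde O(G+T^2\Delta(e))$ such that*

$$\sum_k\tilde Q_k\le Q_\star\Big[\sum_k\tilde c_k\Big]+E,\qquad\sum_k\tilde V_k(x_1)\le V_\star\Big[\sum_k\tilde c_k\Big]+E.$$

*Proof.* **Reduction to drift.** Taking logarithms in the update rule gives, at every state and for every policy $\pi$,

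$$\eta(\pi_{k+1}\tilde Q_k-\pi\tilde Q_k)={\rm KL}(\pi\|\pi_k)-{\rm KL}(\pi\|\pi_{k+1})-{\rm KL}(\pi_{k+1}\|\pi_k).$$

With $\pi=\pi_k$, Pinsker's inequality bounds the right side by $-\|\pi_{k+1}-\pi_k\|_1^2$. Hence

$$\pi_{k+1}\tilde Q_k\le\pi_k\tilde Q_k,\qquad\|\pi_{k+1}-\pi_k\|_1\le\eta U.\tag{5}$$

Now take $\pi=\pi^\star$ and sum over $k$. With $\Sigma=\sum_k\tilde Q_k$ and $\rho=(\ln A)/\eta+U+\Delta(\tilde Q)$, we get

$$\sum_k\tilde V_k\le U+\Delta(\tilde Q)+\sum_k\pi_{k+1}\tilde Q_k\le\pi^\star\Sigma+\rho.$$

Since $P\in\mathcal P_k$, equation (2) gives $\Sigma(z)\le\sum_k\tilde c_k(z)+\rho+P_z(\pi^\star\Sigma)$. By (1), both claims hold with $E=(\chi+1)\rho$. It remains to bound $\Delta(\tilde Q)$.

**Drift of the estimators.** Take $p\in\mathcal P_k$. Suppose $z$ lies in a layer $h\le H$ and its pair $(s,a)$ receives $n=N_{k+1}-N_k>0$ new transitions in episode $k$. Let $r$ be the stacked version of their empirical distribution, and set

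$$p'_z=\frac{N_kp_z+nr}{N_{k+1}}.$$

For every other $z$, set $p'_z=p_z$. Then $p'\in\Lambda$ by convexity. Moreover, $p'\in\mathcal P_{k+1}$, because at the modified pairs

$$N_{k+1}(p'_z-\bar P_{k+1,z})=N_k(p_z-\bar P_{k,z}),\qquad N_k\epsilon_k\le4\sqrt{\iota N_k(s,a,s')}+28\iota\le N_{k+1}\epsilon_{k+1}.$$

Let $d_k=\sum_{s,a}(N_{k+1}-N_k)/N_{k+1}^+$. Then $(p'_z-p_z)V\le Ud_k$ whenever $0\le V\le U$. Comparison with the harmonic series gives $\sum_kd_k=\tilde O(SA)$.

Similarly, $M_k\hat c_k=(\sigma-2\sqrt{\sigma\iota}-7\iota)_+$, where $\sigma$ is the sum of the cost samples. This quantity rises by at most one per sample. So $\hat c_{k+1}-\hat c_k\le(M_{k+1}-M_k)/M_{k+1}^+$, and $\Delta(\hat c)=\tilde O(SA)$.

**Drift of the values.** Let $(Q_k,\ell_k)$ be either $(\hat Q_k,\hat c_k)$ or $(\tilde Q_k,\tilde c_k)$. Take $p$ optimistic for $Q_k$, and $p'$ as above. By (2),

$$\begin{aligned}(Q_{k+1}-Q_k)(z)\le{}&(\ell_{k+1}-\ell_k)(z)+(p'_z-p_z)(\pi_kQ_k)\\&+p'_z(\pi_{k+1}Q_k-\pi_kQ_k)+p'_z\big(\pi_{k+1}(Q_{k+1}-Q_k)\big).\end{aligned}$$

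Apply (1) with $f=0$ and sum over $k$:

$$\Delta(Q)\le\chi\Big(\Delta(\ell)+U\sum_kd_k+\sum_k\max_x(\pi_{k+1}Q_k-\pi_kQ_k)_+(x)\Big).$$

By (5), the last sum is at most $\eta U^2K$ for $\hat Q$ and is zero for $\tilde Q$. Therefore

$$\Delta(\hat Q)=\tilde O(SAT^2+\eta T^3K),\qquad\Delta(\tilde Q)=\tilde O\big(T\Delta(\tilde c)+SAT^2\big).\tag{6}$$

In layer $H+1$, $\tilde c_k$ does not depend on $k$. In the other layers, $\hat c_k\le1$ and

$$\tilde c_{k+1}-\tilde c_k=(1+\lambda\hat Q_{k+1})(\hat c_{k+1}-\hat c_k)+\lambda\hat c_k(\hat Q_{k+1}-\hat Q_k)+e_{k+1}-e_k.$$

Thus $\Delta(\tilde c)\le\kappa\Delta(\hat c)+\lambda\Delta(\hat Q)+\Delta(e)$. Using (6) and $\lambda T\le1$, we obtain

$$E=\tilde O\big(T/\eta+\lambda\eta T^5K+SAT^3+T^2\Delta(e)\big).$$

By the choice of $\eta$, the first two terms are $\tilde O(T^2+T^3\sqrt{\lambda K})$. This is $\tilde O(G)$, because $\lambda K\le\sqrt{S^2AK}$. ∎

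### B.3 Proof of Theorem 2

Work on $\mathcal E$ together with the event of Lemma 5. They hold jointly with probability at least $1-4\delta$. Put $R=B_\star S\sqrt{AK}+G$.

Since $e_k=0$, we have $\tilde c_k\le\kappa c$ and $E=\tilde O(G)$. By (3) and the first part of Lemma 6, $\sum_k\hat Q_k\le\kappa KQ_\star+E$. The definition of $\tilde c_k$ then gives

$$\sum_k\tilde c_k\le Kc+\lambda\kappa K\,cQ_\star+\lambda Ec.$$

Apply the second part of Lemma 6, then Lemma 1 and $\lambda V_\star[c]\le\lambda\chi\le\kappa$:

$$\sum_k\tilde V_k(x_1)\le KV_\star[c]+\tilde O(\lambda B_\star^2K+G).$$

By (3), $\mu\tilde Q_k\le\lambda\hat Q_k$, so $f_k\ge\hat c_k$. Lemma 5 and the choice of $\lambda$ yield

$$\hat C\le KV_\star[c]+\tilde O\big(\lambda B_\star^2K+S^2A/\lambda+G\big)=KV_\star[c]+\tilde O(R).\tag{7}$$

Finally, we pass from estimated to realized costs. By Lemma 4(iii), Lemma 4(iv) and Cauchy–Schwarz,

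$$\bar C-\hat C\le2SAL+\sum_{\rm late}\big(4\sqrt{c\alpha_k}+18\alpha_k\big)=\tilde O\big(\sqrt{SA\bar C}+SAT\big),$$

$$C-\bar C=\sum_{s,a}N_{K+1}(\bar c_{K+1}-c)\le\sum_{s,a}\big(2\sqrt{\iota N_{K+1}c}+\iota\big)=\tilde O\big(\sqrt{SA\bar C}+SA\big).$$

The first line, AM-GM and (7) give $\bar C\le2\hat C+\tilde O(SAT)=\tilde O(B_\star K+R)$. Both lines are therefore $\tilde O(R)$. Adding them to (7) and applying Lemma 4(i) gives $R_K=\tilde O(R)$. ∎

### B.4 Proof of Theorem 3

Work on the same two events. Put $R=\sqrt{mDT_\star K}+DS\sqrt{AK}+G$. We repeatedly use

$$\lambda,\beta\le\min\{1/T,\sqrt{S^2A/K}\}.$$

In particular, $\Xi=\sum_k\|e_k\|_\infty$ is at most $\beta\chi K+16\iota\sqrt K$, so

$$(\lambda+\beta)T^2\,\Xi=\tilde O(S^2AT^3).\tag{8}$$

**Drift of the extra correction.** We have

$$\sqrt{\frac{\hat c_{k+1}}{k+1}}-\sqrt{\frac{\hat c_k}k}\le\sqrt{\frac{(\hat c_{k+1}-\hat c_k)_+}k}\le(\hat c_{k+1}-\hat c_k)_++\frac1k.$$

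So $\Delta(e)\le\beta\Delta(\hat Q)+\tilde O(SA)$. By (6) and the choice of $\eta$,

$$T^2\Delta(e)=\tilde O\big(SAT^3+T^3\beta\sqrt{K/\lambda}\big).$$

If $\lambda=1/T$, then $\beta^2/\lambda\le\beta$. Otherwise, $\beta^2/\lambda\le m/\sqrt{S^2AK}$. In both cases $\beta^2/\lambda\le\sqrt{S^2A/K}$, so Lemma 6 holds with $E=\tilde O(G)$.

**Comparison with the optimal policy.** Let $Z=\|\sum_k\hat Q_k\|_\infty$. Since $\tilde c_k\le\kappa c+e_k$, inequality (3) and Lemmas 1 and 6 give $Z=\tilde O(DK+T\Xi+G)$. Also,

$$\sum_k\tilde c_k\le Kc+\lambda Zc+\big(\beta Z+16\iota\sqrt{cK}\big)\mathbb 1\{h\le H\}.$$

In expectation, $\pi^\star$ takes at most $T_\star$ ordinary steps and pays at most $D$ for them. Lemma 6, Cauchy–Schwarz and (8) give

$$\sum_k\tilde V_k(x_1)-KV_\star[c]=\tilde O\big((\lambda D+\beta T_\star)Z+\sqrt{DT_\star K}+G\big)=\tilde O(R).$$

By (3), $\mu\tilde Q_k\le\min\{1,\ \lambda\hat Q_k+\mu\chi\|e_k\|_\infty\}$. Hence

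$$f_k\ge\big(1-\mu\chi\|e_k\|_\infty\big)\hat c_k+e_k/2.$$

The estimated cost of an episode is at most $L+c_f$. With $X=\sum_{\rm ord}\hat Q_k$, Lemma 5 and (8) therefore give

$$\hat C+\beta X/2\le KV_\star[c]+\tilde O(R).\tag{9}$$

**Cost estimation.** It remains to show that $C-\hat C\le\beta X/2+\tilde O(R)$. Weight each step by its position $i$ within its episode, and put

$$Y=\sum_{\rm ord}i\,c,\qquad t=\min\{\beta/12,\,1/L\}.$$

Note that $1/t=\tilde O(1/\beta)$. We also have

$$\sum_{\rm ord}\alpha_k^c/i=\tilde O(m).\tag{10}$$

Indeed, with full information, episode $k$ contributes at most $\iota(1+\ln L)/(k-1)^+$. With bandit feedback, the $j$-th episode that visits a given pair contributes at most $\iota(1+\ln L)/(j-1)^+$ through that pair.

Since $ti\le1$, Lemma 4(iii) and AM-GM give $c-\hat c_k\le tic+22\alpha_k^c/(ti)$. By (10),

$$\bar C-\hat C\le tY+\tilde O(m/t).$$

For $C-\bar C$, we use Freedman's inequality in the following form (Beygelzimer et al., 2011, Theorem 1). If $\xi_k\le L$ are martingale differences and $t\in(0,1/L]$ is fixed, then with probability at least $1-\delta$,

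$$\sum_k\xi_k\le t\sum_k\mathbb E[\xi_k^2\mid\mathcal F_{k-1}]+\frac{\ln(1/\delta)}t.$$

Take $\xi_k=\mathbb 1\{J_k\le L\}\sum_{i\le J_k}(c_k-c)(z_i^k)$. Let $\mathcal F_{k-1}$ contain the earlier episodes and the trajectory of episode $k$, which are jointly independent of $c_k$. Since $(\sum_iy_i)^2\le2\sum_ii\,y_i$ for $y_i\in[0,1]$, the conditional variances sum to at most $2Y$. Altogether,

$$C-\hat C\le3tY+\tilde O(m/t)\le\beta Y/4+\tilde O(R).\tag{11}$$

**Comparing $Y$ with $X$.** Lemma 4(iii) implies $c\le2\hat c_k+52\alpha_k^c$. By (10) and $i\le L$,

$$Y\le2\sum_{\rm ord}i\,\hat c_k+\tilde O(mT^2).$$

Fix an episode $k$ and write $z_i=z_i^k$. Let $q_i=\hat Q_k(z_i)$, with $q_i=0$ once the goal is reached. Let $\hat V=\pi_k\hat Q_k$, and let $p$ be optimistic for $\hat Q_k$. By (2),

$$\hat c_k(z_i)=(q_i-q_{i+1})+(q_{i+1}-P_{z_i}\hat V)+(P_{z_i}-p_{z_i})\hat V.$$

Multiply by $i$ and sum over the ordinary steps of all episodes.

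- The first terms contribute at most $X$, by summation by parts.
- The second terms, set to zero for $J_k<i\le L$ and omitted for $i>L$, form $KL$ martingale differences bounded by $L\chi$. By Azuma's inequality, their sum is at most $L\chi\sqrt{2KL\ln(1/\delta)}$, except with probability $\delta$.
- By Lemma 4(ii), $\|P_z-p_z\|_1=O(\min\{1,\sqrt{S\alpha_k}\})$. By Lemma 4(iv) and Cauchy–Schwarz, the third terms contribute $L\chi\cdot\tilde O(SAL+\sqrt{S^2AKL})$.

Thus $Y\le2X+\tilde O(SAT^3+T^{5/2}\sqrt{S^2AK})$, which gives $\beta Y/4\le\beta X/2+\tilde O(G)$. Combining this with (9), (11) and Lemma 4(i) yields $R_K=\tilde O(R)$. The total failure probability is at most $6\delta$. ∎
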